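# On the limits of diagonal adaptation in the preconditioned Crank–Nicolson algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive preconditioned Crank–Nicolson (pCN) algorithm of Hu, Yao and Li uses a proposal covariance that is diagonal in the Karhunen–Loève basis, with entries matched to the marginal posterior variances. We determine how far this choice can be improved within the diagonal class. Cost is the warm-start mixing time of the kernel after exact adaptation, with a tuned stepsize, and all bounds hold up to universal constants. For linear problems with finitely many observations and Gaussian noise, we find the cost of every diagonal proposal. Among proposals with acceptance rate at least $1/5$, the smallest cost is the value of a problem of max-cut type.

Let $d-1$ be the number of modes whose variance the data reduce by more than half, and suppose that all these modes are adapted. For every continuous convex nonnegative potential, variance matching is within a factor $O(d)$ of the best diagonal proposal with acceptance rate at least $1/5$. On some linear problems it is slower than plain pCN by a factor of order $d$. No deterministic rule based on the one-dimensional marginals has a better worst-case loss. If the rule also sees the diagonal of the relative Fisher information, the optimal worst-case loss over linear problems is of order $d^{1/2}$ under the acceptance constraint and $d^{3/4}$ without it.

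## 1 Introduction

The pCN algorithm [7] samples posterior measures on function spaces without slowing down under mesh refinement [8]. Its proposal is built from the prior alone, so it does slow down when the data are informative. Hu, Yao and Li [10] introduced an adaptive version (ApCN) that rests on two decisions. The proposal covariance is kept diagonal in the Karhunen–Loève (KL) basis, which preserves the pCN acceptance probability. Among such operators, the one closest to the posterior covariance in Hilbert–Schmidt norm is selected, which means matching the marginal variances.

In this work we ask what the two decisions cost. For linear Gaussian problems we give a two-sided formula for the warm-start mixing time of every diagonal proposal with a tuned stepsize (Theorem 2). From it we identify the best performance available at acceptance rates of at least $1/5$ (Theorem 3).

We then compare deterministic adaptation rules with the best diagonal proposal. The ratio of mixing times is governed by $d$, which is one plus the number of modes whose variance the data reduce by more than half. Over linear problems, the smallest possible worst-case ratios have the following orders (Theorems 4–6).

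| Information used by the rule | Acceptance rate $\ge 1/5$ | Any acceptance rate |
|---|---|---|
| Marginal means and variances | $d$ | $d$ |
| These and the diagonal Fisher information | $d^{1/2}$ | $d^{3/4}$ |

ApCN attains the first row when it adapts all the informed modes. Under the acceptance constraint, its guarantee extends to every continuous convex potential $\Phi\ge0$, with no smoothness assumption. A single explicit rule attains both entries of the second row. Throughout we study the fixed kernel that a rule produces from exact posterior statistics, and we do not count the time needed to learn them.

The closest earlier work is by Hird and Livingstone [9]. They give a five-dimensional Gaussian for which scaling by the marginal variances increases the condition number. For condition numbers of $N\times N$ matrices, van der Sluis [22] showed that equilibrating the diagonal is within a factor $N$ of the best scaling. Our bounds concern the mixing time itself, and they hold in infinite dimensions.

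Explicit spectral gap bounds for Metropolis chains are given in [1, 2] in terms of regularity constants of the target. Operator-weighted pCN is compared with pCN in [19]. These results do not determine the mixing time up to universal constants for an arbitrary anisotropic proposal, which is what a comparison of rules requires. The product $\Lambda T$ below has a counterpart in diffusion limits for product targets [15, 18], and a related optimization selects Gibbs scan weights in [6]. The benefit of large steps on ridges of codimension one, which lies behind the exponent $3/4$, was identified in [4]. One term of our rule is modelled on the scaling proposed for Hamiltonian Monte Carlo in [20].

Section 2 contains the setting, the results and the lower bound construction. Section 3 works out two examples, and Section 4 concludes. The mixing estimates are proved in the Appendix.

## 2 Diagonal adaptation of the pCN algorithm

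### 2.1 The posterior in KL coordinates

Let $\mu_0=N(0,\mathcal C_0)$ be a Gaussian prior on an infinite dimensional separable Hilbert space $X$, with $\mathcal C_0e_j=\alpha_je_j$ and $\alpha_j>0$. The posterior is
$$d\mu=Z^{-1}L\,d\mu_0,\qquad L=e^{-\Phi}.$$
We always assume that $\Phi:X\to[0,\infty)$ is continuous and convex. We use the coordinates $x_j=\alpha_j^{-1/2}\langle u,e_j\rangle$, which are independent standard normals under $\mu_0$. The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants.

Write $m_j$ and $c_j$ for the posterior mean and variance of $x_j$. The Brascamp–Lieb inequality gives $c_j\le1$. The sequences $(x_j)$ and $(x_j^2-1)$ are bounded and orthogonal in $L^2(\mu_0)$, so Bessel's inequality gives $c_j\to1$. Hence
$$\mathcal I=\{j:c_j<1/2\},\qquad d=1+|\mathcal I|$$
are finite. We call the modes in $\mathcal I$ *informed*.

A *linear problem* is one with $\Phi=\frac12|Gx-y|^2$, where $Gx$ consists of finitely many continuous linear functionals of $u$ and $y$ is arbitrary. In this case put
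$$H=G^*G,\qquad C=(I+H)^{-1},\qquad F=HCH=C^{-1}-2I+C .$$
Under $\mu$, the vector $x$ is $N(m,C)$, and $\nabla\Phi$ has mean $-m$ and covariance $F$. Note that
$$H-I\preceq F\preceq H. \tag{2.1}$$
The diagonal of the Fisher information of $\mu$ relative to $\mu_0$ is
$$f_j=\mathbb E_\mu(\partial_j\Phi)^2=F_{jj}+m_j^2,$$
and $\sum_jf_j<\infty$.

### 2.2 Diagonal Crank–Nicolson kernels

For $b\in(0,1]^{\mathbb N}$, let $P_b$ be the kernel that proposes
$$x_j'=\sqrt{1-b_j}\,x_j+\sqrt{b_j}\,\xi_j,\qquad \xi_j\ \text{independent } N(0,1), \tag{2.2}$$
and accepts with probability $\min\{1,e^{\Phi(x)-\Phi(x')}\}$. This is the family of [10], with $b_j=\beta^2\lambda_j/\alpha_j$. Each $P_b$ is $\mu$-reversible. We write $a(b)$ for its acceptance rate at stationarity and set $B=\operatorname{diag}(b_j)$.

Let $t(b)$ be the least $n$ such that $\|\nu P_b^n-\mu\|_{TV}\le1/4$ for every probability measure $\nu\le2\mu$. Tuning the stepsize without or with an acceptance constraint gives
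$$\tau(b)=\inf_{0<\beta\le1}t(\beta^2b),\qquad
\tau_a(b)=\inf\{t(\beta^2b):0<\beta\le1,\ a(\beta^2b)\ge1/5\}.$$
The best diagonal performances are $\tau^*=\inf_b\tau(b)$ and $\tau_a^*=\inf_b\tau_a(b)$.

Plain pCN corresponds to $b\equiv1$. The adaptation in ApCN aims at
$$b^A_j=c_j\quad(j\le J),\qquad b^A_j=1\quad(j>J).$$

The size of the posterior relative to the proposal is measured by
$$\Lambda(b)=\sup_v\frac{\operatorname{Var}_\mu(\sum_jv_jx_j)}{\sum_jb_jv_j^2},$$
where $v\neq0$ ranges over finitely supported sequences. Since $c_j\to1$, coordinate vectors give
$$c_j\le\Lambda(b)\,b_j,\qquad \Lambda(b)\ge1. \tag{2.3}$$

**Proposition 1.** *Let $\Phi\ge0$ be continuous and convex.*

1. *The rate $a(b)$ is nonincreasing in $b$ for the coordinatewise order.*
2. *For every $b$, $\ t(b)\gtrsim\Lambda(b)/a(b)$.*
3. *If $a(b)\ge1/5$, then $t(b)\lesssim\sum_{j\in\mathcal I}c_j/b_j+\sup_{j\notin\mathcal I}1/b_j$.*

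For a linear problem, $\Lambda(b)=\|C^{1/2}B^{-1}C^{1/2}\|$, which is subadditive in $B^{-1}$. We also define
$$T(b)=\sum_jb_jf_j,\qquad T_2(b)=T(b)-\|B^{1/2}FB^{1/2}\| .$$
Thus $T_2(b)$ is $\sum_jb_jm_j^2$ plus the sum of all eigenvalues of $B^{1/2}FB^{1/2}$ except the largest. Both $T$ and $T_2$ are homogeneous of degree one in $b$. By the min-max principle, they are nondecreasing in $b$ and in $F$, and they do not increase when $F$ is replaced by a principal submatrix.

**Theorem 2.** *For every linear problem and every $b$,*
$$\tau_a(b)\asymp\Lambda(b)\,(1+T(b)),\qquad
\tau(b)\asymp\Lambda(b)\sqrt{(1+T(b))(1+T_2(b))}.$$

Both statements are proved in the Appendix. The two formulas differ only when one eigenvalue dominates $T$. In that case it pays to take large steps and reject most of them.

### 2.3 The best diagonal operator

For a linear problem, let
$$W=\sup_\varepsilon\operatorname{Var}_\mu\Big(\sum_j\varepsilon_j\sqrt{f_j}\,x_j\Big),$$
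where $\varepsilon$ ranges over finitely supported sequences in $\{-1,0,1\}$.

**Theorem 3.** *For every linear problem, $\tau_a^*\asymp1+W$.*

*Proof.* Taking $v_j=\varepsilon_j\sqrt{f_j}$ in the definition of $\Lambda$ gives
$$W\le\Lambda(b)T(b)\quad\text{for every }b. \tag{2.4}$$
With Theorem 2, this is the lower bound.

For the upper bound we use Nesterov's $\pi/2$ theorem [16] in its dual form. For every positive semidefinite matrix $M$ there is a diagonal $\Delta\succeq M$ with
$$\operatorname{tr}\Delta\le\frac\pi2\max_{\varepsilon_j=\pm1}\varepsilon^TM\varepsilon .$$
Choose a finite set of indices on which $f_j>0$ and outside which $\sum f_j\le1$. Apply the theorem to $M_{ij}=\sqrt{f_if_j}\,C_{ij}$ on this set. Put $1/b_j=1+f_j/\Delta_{jj}$ there and $b_j=1$ elsewhere. Then $\Lambda(b)\le2$ and $T(b)\le1+\pi W/2$, and Theorem 2 applies. ∎

### 2.4 Adaptation rules

The operator just constructed uses the posterior correlations. We now consider rules that use only a few numbers per mode.

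**Theorem 4.** *Suppose that $\mathcal I\subset\{1,\dots,J\}$. For every continuous convex $\Phi\ge0$,*
$$\tau_a(b^A)\lesssim d\,\tau_a^*.$$
*For every linear problem, also $\tau(b^A)\lesssim d\,\tau^*$.*

*Proof.* We have $c_j\le b^A_j\le2c_j$ for all $j$. By (2.3), $b^A\le2\Lambda(b)b$ for any competitor $b$.

Suppose that $a(b)\ge1/5$ and $t(b)<\infty$, and take $\beta^2=1/(2\Lambda(b))$. Then $\beta^2b^A\le b$. The three parts of Proposition 1 give $a(\beta^2b^A)\ge1/5$ and
$$t(\beta^2b^A)\lesssim\beta^{-2}(|\mathcal I|+2)\lesssim d\,\Lambda(b)\lesssim d\,t(b).$$

For a linear problem, bounding the contribution of $\mathcal I$ by its trace gives $\Lambda(b^A)\le|\mathcal I|+2$. Also $1+T(b^A)\le2\Lambda(b)(1+T(b))$, and likewise for $T_2$. The second claim follows from Theorem 2. ∎

The numbers $f_j$ allow a better guarantee. Put $T_0=1+\sum_jc_jf_j$ and define
$$\frac1{b^F_j}=1+\frac1{d\,c_j}+\sqrt{\frac{f_j}{c_jT_0}}\quad(j\in\mathcal I),\qquad b^F_j=1\quad(j\notin\mathcal I). \tag{2.5}$$

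**Theorem 5.** *For every linear problem,*
$$\tau_a(b^F)\lesssim d^{1/2}\tau_a^*,\qquad \tau(b^F)\lesssim d^{3/4}\tau^*.$$

*Proof.* The first two terms of (2.5) each contribute at most $1$ to $\Lambda(b^F)$.

For the third, let $E$ be diagonal with entries $\sqrt{f_j/c_j}$ on $\mathcal I$ and zero elsewhere. Then $\|C^{1/2}EC^{1/2}\|$ is the spectral radius of $(C_{ij}E_{jj})_{i,j\in\mathcal I}$. This matrix is similar to $(C_{ij}\sqrt{f_j/c_i})_{i,j\in\mathcal I}$. With $\varepsilon_j=\operatorname{sign}C_{ij}$, the absolute sum of row $i$ of the latter is
$$\operatorname{Cov}_\mu\Big(\frac{x_i}{\sqrt{c_i}},\sum_{j\in\mathcal I}\varepsilon_j\sqrt{f_j}\,x_j\Big)\le\sqrt W .$$
Hence $\Lambda(b^F)\le2+\sqrt{W/T_0}$.

Next, $b^F_j\le2d\,c_j$ for all $j$, and the Cauchy–Schwarz inequality gives
$$1+T(b^F)\le1+2\sum_{j\notin\mathcal I}c_jf_j+\sqrt{T_0}\sum_{j\in\mathcal I}\sqrt{c_jf_j}\le3\sqrt d\,T_0 .$$

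For a competitor $b$, put $Y=\Lambda(b)(1+T(b))$ and $Y_2=\Lambda(b)(1+T_2(b))$. Then $\tau_a(b)\asymp Y$ and $\tau(b)^2\asymp YY_2$. By (2.3) and (2.4), $Y\ge\max\{T_0,W\}$. Therefore
$$\Lambda(b^F)\le3\sqrt{Y/T_0},\qquad 1+T_2(b^F)\le2d\,Y_2 .$$
Theorem 2 now gives $\tau_a(b^F)\lesssim\sqrt{d\,YT_0}\le\sqrt d\,Y$ and $\tau(b^F)^2\lesssim d^{3/2}YY_2$. ∎

### 2.5 Lower bounds

A *marginal rule* is any deterministic map from $(m_j,c_j)_{j\ge1}$ to $b$. For a linear problem, such a rule knows every one-dimensional marginal. A *Fisher rule* may also use $(f_j)_{j\ge1}$. Both may depend on the prior, and the stepsize is still tuned with full knowledge of $\mu$.

**Theorem 6.** *Fix the prior and let $D\ge1$.*

1. *For every marginal rule there is a linear problem with $d\le D$ on which its output satisfies $\tau_a(b)\gtrsim D\,\tau_a^*$ and $\tau(b)\gtrsim D\,\tau^*$.*
2. *For every Fisher rule there is a linear problem with $d\le D$ on which its output satisfies $\tau_a(b)\gtrsim D^{1/2}\tau_a^*$ and $\tau(b)\gtrsim D^{3/4}\tau^*$.*

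*Proof.* We construct one posterior and then permute its modes in ways that the rule cannot detect. The claim is trivial for bounded $D$. Otherwise take the largest even $k$ with $2k^2+k+5\le D$, and put $n=k^2\asymp D$.

*The posterior.* Split the first $2n+k+4$ indices into blocks $A_1,A_2,A_3,A_4$ of sizes $n,4,k,n$. Write $\mathbf 1_i$ for the indicator vector of $A_i$.

For $s\in[0,1]$, let $p$ have entries $\pm n^{-1/2}$ on $A_1$, $\pm s$ on $A_3$ and $\pm1$ on $A_4$, with half of each sign in each block. Put $e=p/|p|$. On $A_1\cup A_3\cup A_4$ define
$$\Sigma=I+\mathbf 1_1\mathbf 1_1^T+\mathbf 1_3\mathbf 1_3^T-(1-n^{-4})\,ee^T .$$
The three vectors are orthogonal, so $\Sigma$ is positive definite and
$$\Sigma^{-1}=I-\frac{\mathbf 1_1\mathbf 1_1^T}{n+1}-\frac{\mathbf 1_3\mathbf 1_3^T}{k+1}+(n^4-1)\,ee^T. \tag{2.6}$$

The diagonal entries of $\Sigma$ lie in $[1/2,2]$. The product $\Sigma_{jj}(\Sigma^{-1})_{jj}$ has a constant value $\kappa_i$ on $A_i$. Since $|p|^2\asymp n$, we have $\kappa_1\asymp n^2$ and $\kappa_4\asymp n^3$, uniformly in $s$.

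At $s=0$ we have $\kappa_3<2<\kappa_4$. At $s=1$, passing from $A_4$ to $A_3$ at least doubles $\Sigma_{jj}$ and lowers $(\Sigma^{-1})_{jj}$ by only $1/(k+1)$, so $\kappa_3>\kappa_4$. We may therefore fix $s$ with $\kappa_3=\kappa_4$.

On $A_2$ place two pairs of unit variance, independent of each other and of the other blocks. Give each pair a correlation $\varrho$ with $(1-\varrho^2)^{-1}=\kappa_1$.

Let $\hat\Sigma$ be the correlation matrix of all four blocks, so that $\|\hat\Sigma\|\le4n$. With $c=1/(8n)$, take $m=0$, $C=c\hat\Sigma$ on the blocks, and $C=I$ elsewhere. Then $H=C^{-1}-I$ is positive semidefinite and of finite rank. This defines a linear problem with $d=2n+k+5\le D$.

Every informed mode has variance $c$. Moreover $f_j=\kappa/c-2+c$, where $\kappa=\kappa_1$ on $A_1\cup A_2$ and $\kappa=\kappa_4$ on $A_3\cup A_4$. Thus $f_j$ is constant on each of these two unions, with
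$$f_j\asymp n^2/c\ \text{ on }A_1\cup A_2,\qquad f_j\asymp n^3/c\ \text{ on }A_3\cup A_4 .$$

*A good proposal.* Take $b_j=cn$ on $A_1$, $b_j=ck$ on $A_3$, $b_j=c$ on $A_2\cup A_4$, and $b_j=1$ elsewhere. Then $\Lambda(b)\le4$ and $T(b)\lesssim n^4$.

By (2.6), $\hat\Sigma^{-1}$ is the sum of two positive semidefinite matrices. One has rank one. The other has diagonal entries $\kappa_1$ on $A_2$ and at most $2$ on the other blocks. Since $F\preceq c^{-1}\hat\Sigma^{-1}$,
$$T_2(b)\le2(n^2+k^2+n)+4\kappa_1\lesssim n^2 .$$
For this posterior and all its permutations, Theorem 2 gives
$$\tau_a^*\lesssim n^4,\qquad \tau^*\lesssim n^3. \tag{2.7}$$

*An arbitrary proposal.* Testing with $\mathbf 1_1$ and $\mathbf 1_3$ gives, for any $b$,
$$\Lambda(b)\gtrsim\frac{cn}{\max_{A_1}b_j},\qquad \Lambda(b)\gtrsim\frac{ck}{\max_{A_3}b_j}. \tag{2.8}$$
We also have
$$T(b)\gtrsim\frac{n^4}{c}\min_{A_4}b_j,\qquad T_2(b)\gtrsim\frac{n^2}{c}\min_{A_2}b_j. \tag{2.9}$$
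For the last bound, restrict $F$ to one index from each pair of $A_2$. The resulting $2\times2$ matrix is diagonal.

A marginal rule returns the same $b$ for all permutations of the informed modes. Place $A_1$ on the $n$ smallest of the corresponding $b_j$. Then (2.8) and (2.9) give $\Lambda T\gtrsim n^5$ and $\Lambda T_2\gtrsim n^3$. Hence $\tau_a(b)\gtrsim n^5$ and $\tau(b)\gtrsim n^4$.

A Fisher rule returns the same $b$ for all permutations within $A_1\cup A_2$ and within $A_3\cup A_4$. Place $A_1$ and $A_3$ on the smallest $b_j$ in their respective unions. Then $\Lambda T\gtrsim n^{9/2}$ and $\Lambda T_2\gtrsim n^3$. Hence $\tau_a(b)\gtrsim n^{9/2}$ and $\tau(b)\gtrsim n^{15/4}$.

Comparison with (2.7) proves both statements. ∎

## 3 Examples

### 3.1 An ODE example

The first experiment of [10] infers $u$ in the equation $\dot g=-ug$, $g(0)=1$. We consider a linear variant in which $-\log g(t)=\int_0^tu$ is observed on $[0,1]$. It shows that variance matching can lose a power of $d$ on a natural problem.

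Index the modes from zero, with $e_0=1$, $e_j=\sqrt2\cos(j\pi t)$ and $\alpha_j=(1+j)^{-2}$. For large $K$, observe the first $K$ sine coefficients with independent noise of standard deviation $K^{-2}$. Equivalently, with $u_j=\langle u,e_j\rangle$, observe
$$u_j+(-1)^{j+1}\sqrt2\,u_0+N(0,\sigma_j^2),\qquad \sigma_j=\pi j/K^2,\quad 1\le j\le K .$$
Assume that $|m|^2\le10K$. Data drawn from the model satisfy this with probability at least $0.9$, because $\mathbb E|m|^2=\operatorname{tr}(I-C)\le K$.

**Proposition 7.** *In this example $d\asymp K$, and both $\tau$ and $\tau_a$ have the following orders.*

| pCN | ApCN adapting modes $0,\dots,K$ | Best diagonal proposal |
|---|---|---|
| $K^4$ | $K^{3/2}$ | $K\log^2K$ |

*Proof.* We have $\sigma_j^2\lesssim\alpha_j$ for $j\le K$. The posterior precision of $u_0$ is therefore
$$1+2\sum_{j=1}^K(\alpha_j+\sigma_j^2)^{-1}\asymp K^3 .$$
Given $u_0$, the variables $u_1,\dots,u_K$ are independent with variances $\asymp j^2/K^4$. Their regression coefficients on $u_0$ have modulus $\asymp1$. The covariance is thus diagonal plus rank one, and for $0\le j\le K$,
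$$\alpha_jc_j\asymp\frac{K+j^2}{K^4},\qquad H_{jj}\asymp\frac{\alpha_jK^4}{(1+j)^2}.$$
In particular $d\asymp K$.

On the indices $1\le j\le K/3$, the matrix $H$ is diagonal with $H_{jj}=\alpha_j/\sigma_j^2\ge2$. Given $b$, let $j_0$ maximize $b_jH_{jj}$ in this range, and let $\sum'$ denote summation over the range without $j_0$. By (2.1),
$$T_2(b)\ge\tfrac12{\sum}'b_jH_{jj},\qquad T(b)\le\sum_jb_jH_{jj}+10K. \tag{3.1}$$

For pCN, $\Lambda=1$, and (3.1) gives $T\asymp T_2\asymp K^4$. For ApCN, $c_jH_{jj}\asymp1+K/(1+j)^2$, so $T\asymp T_2\asymp K$. The diagonal plus rank-one form gives
$$\Lambda(b^A)\asymp1+\sum_{j\le K}\frac K{K+j^2}\asymp\sqrt K .$$

Now take $b_j=\min\{1,(1+j)\log K/(\alpha_jK^3)\}$ for $j\le K$ and $b_j=1$ beyond. The same form gives $\Lambda(b)\lesssim1$, and (3.1) gives $T(b)\lesssim K\log^2K$.

Finally, let $\varepsilon_j$ be the signs of the regression coefficients. For every $b$,
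$$2\Lambda(b)T_2(b)\ge\operatorname{Var}_\mu\Big({\sum}'\varepsilon_j\frac{u_j}{\sigma_j}\Big)\gtrsim K^{-3}\Big({\sum}'\frac{K^2}{j}\Big)^2\gtrsim K\log^2K .$$
Theorem 2 turns these estimates into the stated orders. ∎

### 3.2 An example where adaptation is harmful

Theorem 4 shows that ApCN, with all informed modes adapted, is at most $O(d)$ times slower than pCN on linear problems. This bound is attained.

Let $m=0$ and $n\ge2$. Give $n$ modes the covariance $(I+\mathbf 1\mathbf 1^T)/(4n)$. Add two independent pairs of modes, with variances $1/4$ and correlation $\sqrt{1-n^{-2}}$. Leave all other modes at the prior. Then $C\preceq I$, so this is a linear problem with $d=n+5$. We have $f_j\le4n$ on the first block and $f_j\asymp n^2$ on the pairs.

For pCN, $\Lambda=1$ and $T\lesssim n^2$, so $\tau\le\tau_a\lesssim n^2$. For ApCN, the first block gives $\Lambda\ge(n+1)/2$, while the pairs give $T\ge T_2\gtrsim n^2$. Hence $\tau_a\ge\tau\gtrsim n^3$. At every stepsize, ApCN is slower than tuned pCN by a factor of order at least $d$.

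## 4 Conclusions

We have found the cost of every diagonal pCN proposal on linear Gaussian problems, together with the exact worst-case order of the loss for two classes of rules. Variance matching is optimal in this sense among marginal rules, although it can be much worse than no adaptation. Allowing $\beta>1$, an issue raised in [10], and clipping $b_j$ at one does not remove the factor $d$. The resulting $b$ is constant on the informed modes in Section 2.5, so (2.8) and (2.9) still apply. A better guarantee requires more information, such as the numbers $f_j$ or the correlations learned in [23].

The results have several limitations. They concern warm starts and exactly learned statistics, and we have not optimized the constants. The rule (2.5) improves the worst case and need not improve each problem. For convex potentials that are not quadratic, we have proved the factor $d$ only under the acceptance constraint.

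## Appendix A. Proofs of Proposition 1 and Theorem 2

We write the proposal through an auxiliary Gaussian variable, as in [21], and run a conductance argument on that variable. The use of a log-concave local acceptance probability follows the analysis of the ball walk in [11]. We need the following published facts.

- **(F1)** Marginals of log-concave functions are log-concave [17].
- **(F2)** If $\nu$ has a log-concave density with respect to a Gaussian of covariance $\Sigma$, then $\operatorname{Var}_\nu\psi\le\mathbb E_\nu\langle\nabla\psi,\Sigma\nabla\psi\rangle$ [5].
- **(F3)** A real log-concave variable with standard deviation $\sigma$ has density at most $1/\sigma$ [13].
- **(F4)** If every 1-Lipschitz function has variance at most $V$ under a log-concave density, then $\mathbb E|\psi-\operatorname{med}\psi|\lesssim\sqrt V\,\mathbb E|\nabla\psi|$ for all Lipschitz $\psi$ [14].
- **(F5)** A reversible kernel with conductance $\phi$ has right spectral gap at least $\phi^2/8$ [12].

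### A.1 Reductions

Put $\rho_j=\sqrt{1-b_j}$, $r_j=1-\rho_j$ and $R=\operatorname{diag}(r_j)$. Then $b_j/2\le r_j\le b_j$. Let $\mathbb E_0$ refer to $x\sim\mu_0$ and the proposal $x'$ in (2.2), and write $L'=L(x')$. The acceptance rate and the Dirichlet form of $P_b$ are
$$a(b)=\frac1Z\mathbb E_0\min\{L,L'\},\qquad
\mathcal E(\varphi)=\frac1{2Z}\mathbb E_0\big[\min\{L,L'\}(\varphi(x)-\varphi(x'))^2\big].$$

The proposal operator $\mathsf T_b$ on $L^2(\mu_0)$ is diagonal in the Hermite basis. Its eigenvalues $\prod_j\rho_j^{k_j}$ are nonnegative and nonincreasing in $b$. Moreover,
$$\mathbb E_0\big[\min\{L,L'\}\varphi(x)\varphi(x')\big]=\int_0^\infty\big\langle\varphi1_{L>s},\mathsf T_b(\varphi1_{L>s})\big\rangle\,ds .$$
Taking $\varphi=1$ proves Proposition 1(1). General $\varphi$ shows that $P_b$ is positive semidefinite.

For upper bounds it suffices to prove, with some $\Theta\ge1$,
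$$\operatorname{Var}_\mu\varphi\le\Theta\,\mathcal E(\varphi)+\tfrac1{32}\qquad\text{for all }0\le\varphi\le1. \tag{A.1}$$
Indeed, the spectral theorem gives $\mathcal E(P_b^n1_A)\le1/(8n)$ for every measurable $A$. So $\operatorname{Var}_\mu(P_b^n1_A)\le1/16$ when $n\ge4\Theta$. If $\nu\le2\mu$, then $\|d\nu/d\mu-1\|_{L^2(\mu)}\le1$, and the Cauchy–Schwarz inequality yields $t(b)\le\lceil4\Theta\rceil$.

We prove (A.1), and the bounds on $a$ and $\mathcal E$ below, in finite dimensions. To pass to $X$, evaluate $\Phi$ at the projection onto the first $N$ modes. The likelihoods converge pointwise and are bounded by one. Hence acceptance rates and moments converge, as do variances and Dirichlet forms of bounded or linear functions of finitely many coordinates. Inequality (A.1) extends from such functions by $L^2$ density.

For linear problems, $F$ converges in trace norm and $m$ converges in $\ell^2$, so $T$ and $T_2$ converge. The truncated covariance is a conditional covariance of $\mu$, so its value of $\Lambda$ is at most $\Lambda(b)$. To leave room for these limits, we use the hypotheses $a(b)\ge1/6$ and $T_2(b)\le2$ below, in place of $a(b)\ge1/5$ and $T_2(b)\le1$.

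### A.2 Proof of Proposition 1(2)

Let $\varphi=\sum_jv_jx_j$ have posterior variance one. The law of an accepted pair $(x,x')$ is symmetric. It has a log-concave density, proportional to $\min\{L,L'\}$, with respect to the Gaussian law of the pair. Under that Gaussian law, $\varphi(x)-\varphi(x')$ has variance $2\sum_jr_jv_j^2$. Therefore (F2) gives
$$\mathcal E(\varphi)\le a(b)\sum_jb_jv_j^2 .$$

For the stationary chain, $\mathbb E(\varphi(x^n)-\varphi(x^0))^2\le2n\mathcal E(\varphi)$ by the spectral theorem. Let $\nu$ be $\mu$ conditioned on $\varphi>\operatorname{med}\varphi$. By (F3) and Markov's inequality,
$$\nu P_b^n(\varphi\le\operatorname{med}\varphi)\le2\big(\tfrac1{16}+16^2\cdot2n\mathcal E(\varphi)\big).$$
At $n=t(b)$ the left side is at least $1/4$, so $t(b)\gtrsim1/\mathcal E(\varphi)$. Optimizing over $v$ proves the claim. ∎

### A.3 An auxiliary variable lemma

**Lemma 8.** *Let $(x,\zeta)$ be jointly distributed, with $x\sim\mu$ and conditional laws $\mu_\zeta$. Suppose that $\zeta$ has a log-concave density $\pi$ under which 1-Lipschitz functions have variance at most $V$, where $V\ge1$. Let $\mathcal K$ be convex with $\pi(\mathcal K)\ge63/64$. Suppose that there are probability measures $\nu_\zeta$ and $M\ge1$ such that*
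$$\|\mu_\zeta-\mu_{\zeta'}\|_{TV}\le|\zeta-\zeta'|,\qquad\|\nu_\zeta-\mu_\zeta\|_{TV}\le\tfrac1{64}\qquad(\zeta,\zeta'\in\mathcal K),$$
*and, for all bounded $\varphi$,*
$$\mathcal E(\varphi)\ge\frac1M\int_{\mathcal K}\operatorname{Var}_{\nu_\zeta}(\varphi)\,\pi(d\zeta).$$
*Then (A.1) holds with $\Theta\lesssim MV$.*

*Proof.* Let $\pi'=\pi(\cdot\mid\mathcal K)$ and $\mu'=\int\nu_\zeta\,\pi'(d\zeta)$. Then $\|\mu-\mu'\|_{TV}\le1/32$. The symmetric measure $\int\nu_\zeta\otimes\nu_\zeta\,\pi'(d\zeta)$ defines a $\mu'$-reversible kernel whose Dirichlet form is at most $2M\mathcal E$. Its flow out of a set $A$ is
$$q=\int p(1-p)\,d\pi',\qquad p(\zeta)=\nu_\zeta(A).$$

Split $\mathcal K$ into $\mathcal K_0=\{p\le1/3\}$, $\mathcal K_1=\{p\ge2/3\}$ and the remainder $\mathcal K_2$. The first two sets are at distance at least $1/3-1/32>1/4$. The measure $\pi'$ is log-concave, and its Lipschitz variances are at most $2V$. Applying (F4) to $\min\{1,4\operatorname{dist}(\cdot,\mathcal K_0)\}$ gives
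$$\min\{\pi'(\mathcal K_0),\pi'(\mathcal K_1)\}\lesssim\sqrt V\,\pi'(\mathcal K_2)\le\tfrac92\sqrt V\,q .$$
Replacing $A$ by its complement if necessary, assume that $\mathcal K_1$ attains the minimum. Then
$$\mu'(A)\le\tfrac32q+\pi'(\mathcal K_1)+\pi'(\mathcal K_2)\lesssim\sqrt V\,q .$$
The conductance is thus $\gtrsim V^{-1/2}$, and (F5) gives $\operatorname{Var}_{\mu'}\varphi\lesssim MV\mathcal E(\varphi)$. Finally, $\operatorname{Var}_\mu\varphi\le\operatorname{Var}_{\mu'}\varphi+1/32$ for $0\le\varphi\le1$. ∎

Both applications use the variable
$$z_j=\sqrt{\rho_j/r_j}\,x_j+\xi_j .$$
Under the prior, write $\pi_0$ for the law of $z$. The prior conditional law of $x$ is
$$\gamma_z=\bigotimes_jN(\sqrt{\rho_jr_j}\,z_j,\ r_j).$$
Drawing $z$ and then $x'\sim\gamma_z$ produces exactly (2.2). Thus $x$ and $x'$ are conditionally independent with law $\gamma_z$ under $\mathbb E_0$.

Let $\Pi$ be the supremum of $\operatorname{Var}_\mu\psi(B^{-1/2}x)$ over 1-Lipschitz $\psi$. Conditioning on $x\sim\mu$ shows that 1-Lipschitz functions of $z$ have variance at most
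$$V_0=1+2\Pi .$$
For a linear problem, $\Pi\le\Lambda(b)$ by (F2). In general, for any fixed index set $\mathcal I$,
$$\Pi\le2\sum_{j\in\mathcal I}c_j/b_j+2\sup_{j\notin\mathcal I}1/b_j. \tag{A.2}$$
To see this, replace $x_j$ by $m_j$ for $j\in\mathcal I$. The mean square change in $\psi$ is at most $\sum_{\mathcal I}c_j/b_j$, and (F2) bounds the variance of the resulting function by the supremum.

### A.4 Proof of Proposition 1(3)

Assume that $a(b)\ge1/6$. The function $k(x,h)=\exp(-e^{\Phi(x)-h})$ is jointly log-concave, and
$$\int_{\mathbb R} e^{-h}k(x,h)\,dh=L,\qquad\int_{\mathbb R} e^{-h}k(x,h)k(x',h)\,dh=\frac{LL'}{L+L'} .$$
The last expression corresponds to Barker's acceptance rule [3]. It lies between $\frac12\min\{L,L'\}$ and $\min\{L,L'\}$.

Given $x\sim\mu$, draw $h$ with density $e^{-h}k(x,h)/L(x)$, independently of $z$. Put $\ell(z,h)=\int k(x,h)\,\gamma_z(dx)$. By (F1), $\ell$ is log-concave. It takes values in $(0,1)$ and increases in $h$. For $\zeta=(z,h)$ we have
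$$\pi(d\zeta)=Z^{-1}e^{-h}\ell(z,h)\,\pi_0(dz)\,dh,\qquad\mu_\zeta=k(\cdot,h)\gamma_z/\ell .$$
The comparison with Barker's rule gives
$$\mathcal E(\varphi)\ge\int\ell\,\operatorname{Var}_{\mu_\zeta}(\varphi)\,d\pi,\qquad\int\ell\,d\pi\ge\frac{a(b)}2\ge\frac1{12}. \tag{A.3}$$

*The convex set.* Let $S=-\log\ell$, which is convex and nonnegative. Let $\eta$ be an independent standard exponential variable. The density of $S+\eta$ at $s$ is
$$Z^{-1}e^{-s}\iint1_{\{S\le s\}}e^{-h}\,\pi_0(dz)\,dh,$$
which is log-concave by (F1). By (A.3), $\mathbb Ee^{-S-\eta}\ge1/24$, so
$$\mathbb P(0\le S+\eta\le4)\ge1/24-e^{-4}>1/50 .$$
By (F3), the standard deviation of $S+\eta$ is at most $200$. Chebyshev's inequality first bounds its mean, and then gives a universal $s_0\ge1$ with $\pi(S>s_0)\le1/64$. We take $\mathcal K=\{S\le s_0\}$.

*Continuity of $\mu_\zeta$.* By (F2), the score of $\mu_\zeta$ in any unit direction of $z$ has variance at most one. The score in $h$ is the centred version of $U=e^{\Phi-h}$. On $\mathcal K$,
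$$\mathbb E_{\mu_\zeta}U=\ell^{-1}\int Ue^{-U}\,d\gamma_z\le e^{s_0}.$$
Integrating along segments in $\mathcal K$ gives $\|\mu_\zeta-\mu_{\zeta'}\|_{TV}\le2e^{s_0}|\zeta-\zeta'|$.

*The variance of $h$.* The function
$$h_*(z)=-\log\int L\,d\gamma_z=-\log\int e^{-h}\ell(z,h)\,dh$$
is smooth and convex. Given $z$, the density of $h$ is at most $e^{h_*(z)-h}$. Hence the event
$$\Omega=\{S\le s_0,\ h\le h_*(z)+1\}$$
has probability at least $1-1/64-1/e>1/2$.

For all $z,z',h$ we have
$$e^{-h_*(z')}\ge e^{-h}\ell(z',h),\qquad\ell(z',h)\ge e^{-|z-z'|^2}\ell(z,h)^2 .$$
The first inequality holds because $\ell$ increases in $h$. The second follows from the Cauchy–Schwarz inequality for the Gaussian shift, using $k^2\le k$. Consequently, on $\Omega$,
$$|h-h_*(z)|\le s_0,\qquad h_*(z')\le h_*(z)+2s_0+2\quad\text{for }|z'-z|\le1 .$$
By convexity, $|\nabla h_*(z)|\le2s_0+2$ on $\Omega$.

Let $\psi$ be the supremum of the tangent planes of $h_*$ that have slope at most $2s_0+2$. It is Lipschitz with this constant and equals $h_*$ on $\Omega$. Chebyshev's inequality for $\psi(z)$ now places $h$ in a fixed interval of length $\lesssim\sqrt{V_0}$ with probability at least $1/4$. Since $h$ is log-concave, (F3) gives $\operatorname{Var}h\lesssim V_0$.

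It follows that 1-Lipschitz functions of $\zeta$ have variance at most $2V_0+2\operatorname{Var}h\lesssim V_0$. Apply Lemma 8 to $2e^{s_0}\zeta$, with $\nu_\zeta=\mu_\zeta$ and $M=e^{s_0}$. This gives (A.1) with $\Theta\lesssim V_0$, and (A.2) completes the proof. ∎

### A.5 Proof of Theorem 2

Let $\mu_z$ be the posterior law of $x$ given $z$, and put $w=d\mu_z/d\gamma_z$. Expectations over $z$ are now taken under the posterior. Then
$$a(b)=\mathbb E\iint\min\{w(x),w(x')\}\,\gamma_z(dx)\gamma_z(dx'). \tag{A.4}$$
Inserting the factor $\frac12(\varphi(x)-\varphi(x'))^2$ gives $\mathcal E(\varphi)$.

Let $Q=R^{1/2}HR^{1/2}$ have eigenvalues $q_1\ge q_2\ge\cdots$, and put $Q'=Q^2(I+Q)^{-1}$. Standardize $x$ so that $\gamma_z=N(0,I)$. Then $\mu_z=N(\theta,(I+Q)^{-1})$, with $\theta$ affine in $z$.

Integration by parts gives $\theta=-\mathbb E[R^{1/2}\nabla\Phi\mid z]$. The conditional covariance of $R^{1/2}\nabla\Phi$ is $Q'$. By the law of total covariance and (2.1),
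$$\theta\sim N(R^{1/2}m,\Gamma),\qquad\Gamma=R^{1/2}FR^{1/2}-Q'\preceq Q-Q'\preceq I .$$
In particular,
$$\mathbb E|\theta|^2+\operatorname{tr}Q'=T(r). \tag{A.5}$$

*Upper bound on the acceptance rate.* Bound the minimum in (A.4) by the geometric mean. A Gaussian integral gives
$$\Big(\int\sqrt w\,d\gamma_z\Big)^2\le\prod_i\frac{\sqrt{1+q_i}}{1+q_i/2}\;e^{-|\theta|^2/4}=\det(I+Q'/4)^{-1/2}e^{-|\theta|^2/4}.$$
Since $\Gamma\preceq I$,
$$\mathbb Ee^{-|\theta|^2/4}\le\det(I+\Gamma/4)^{-1/2}e^{-\langle m,Rm\rangle/6}.$$

For positive semidefinite matrices, $\det(I+M_1)\det(I+M_2)\ge\det(I+M_1+M_2)$. Let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $B^{1/2}FB^{1/2}$, and abbreviate $T=T(b)$, $T_2=T_2(b)$. Using $r\ge b/2$ and keeping terms up to second order,
$$a(b)^{-2}\ge e^{\langle m,Bm\rangle/8}\prod_i\Big(1+\frac{\omega_i}8\Big)\ge1+\frac T8+\frac{T^2-\sum_i\omega_i^2}{128}.$$
As $\sum_i\omega_i^2\le\omega_1T$, we conclude that
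$$a(b)^{-2}\ge1+\frac T8+\frac{TT_2}{128}\gtrsim(1+T)(1+T_2). \tag{A.6}$$

*Lower bound on the acceptance rate.* Under $\mu_z$, the variable $\log w$ has mean and variance
$$\frac12\sum_i\Big(\log(1+q_i)-\frac{q_i}{1+q_i}\Big)+\frac{|\theta|^2}2,\qquad
\frac12\sum_i\frac{q_i^2}{(1+q_i)^2}+\langle\theta,(I+Q)^{-1}\theta\rangle. \tag{A.7}$$
Each term of the first sum is at most $q_i^2/(1+q_i)$. By (A.5) and Pinsker's inequality, $\mathbb E\|\mu_z-\gamma_z\|_{TV}\le\sqrt{T(b)}/2$. Using $\min\{w,w'\}\ge\min\{w,1\}\min\{w',1\}$ in (A.4), followed by Jensen's inequality, gives
$$T(b)\le1\quad\Longrightarrow\quad a(b)\ge1/4. \tag{A.8}$$

*Mixing with one large eigenvalue.* Suppose that $T_2(b)\le2$. By (2.1),
$$\|R^{1/2}FR^{1/2}\|\le q_1\le1+T(b).$$
Since $q_1^2/(1+q_1)\ge q_1-1$, equation (A.5) gives
$$\mathbb E|\theta|^2+\sum_{i\ge2}\frac{q_i^2}{1+q_i}\le T_2(r)+1\le3 .$$
The convex set $\mathcal K=\{z:|\theta|^2\le192\}$ therefore has probability at least $63/64$.

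On $\mathcal K$, the mean in (A.7) is at most $\frac12\log(1+q_1)+98$, and the variance is at most $194$. By Chebyshev's inequality there is $M\asymp\sqrt{1+T(b)}$, with $M\ge1$, such that $\mu_z(w\le M)\ge63/64$ for all $z\in\mathcal K$.

Let $\nu_z=\mu_z(\cdot\mid w\le M)$. When both weights are at most $M$, we have $\min\{w,w'\}\ge ww'/M$. Hence
$$\mathcal E(\varphi)\ge\frac1{2M}\,\mathbb E\big[1_{\mathcal K}\operatorname{Var}_{\nu_z}\varphi\big].$$
The score bound in Section A.4 also gives $\|\mu_z-\mu_{z'}\|_{TV}\le|z-z'|$. Lemma 8 applies with $\zeta=z$ and $V\le3\Lambda(b)$. After passing to the limit as in Section A.1, we obtain
$$T_2(b)\le1\quad\Longrightarrow\quad t(b)\lesssim\Lambda(b)\sqrt{1+T(b)}. \tag{A.9}$$

*Tuning the stepsize.* Write $\Lambda,T,T_2$ for the values at $b$. For every $\beta\le1$, Proposition 1(2) and (A.6) give
$$t(\beta^2b)\gtrsim\Lambda\sqrt{(\beta^{-2}+T)(\beta^{-2}+T_2)}\ge\Lambda\sqrt{(1+T)(1+T_2)} .$$
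By (A.9), the choice $\beta^{-2}=1+T_2$ attains this order. This proves the formula for $\tau$.

If $a(\beta^2b)\ge1/5$, then (A.6) forces $\beta^2T\le192$, so
$$t(\beta^2b)\gtrsim\Lambda\beta^{-2}\gtrsim\Lambda(1+T).$$
The choice $\beta^{-2}=1+T$ meets the acceptance constraint by (A.8) and attains this order by (A.9). This proves the formula for $\tau_a$. ∎
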